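# The Exact Trade-off between Fit and Variance in Distributions-based Data-Consistent Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-consistent inverse problem can be solved by reweighting $n$ simulations so that their empirical distribution function is as close as possible in $L^2$ to that of $m$ observations. These weights are erratic, and binning has been used to stabilize them at some cost in fit. We determine their limit law for any number $d\ge2$ of outputs, any finite limit of $n/m$, and a family of variance penalties that includes no penalty. Relative to the density ratio, the weights converge to an explicit rectified Gaussian law that does not depend on $d$. We deduce that the unbinned solution converges on every event and satisfies a central limit theorem at the Monte Carlo rate. With abundant observations and no penalty, about $20\%$ of the simulations receive negligible weight and the variance is inflated by a factor of $1.7647\ldots$. We also obtain a sharp bound on the fit and variance that any nonnegative reweighting can achieve together.

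## 1. Introduction

When measurements vary because the objects being measured vary, the natural unknown is a probability distribution on model parameters. Data-consistent inversion (DCI) [5] selects one by updating an initial distribution so that its push-forward equals the observed distribution.

Bergstrom, Butler, and Wildey [3] compute this update without density estimation, using the quadratic program (QP) of Amaral, Allaire, and Willcox [2]. They observe that the QP weights scatter widely about the density ratio, and they call the direct use of these weights the naïve approach. Their binning step reduces the scatter but can worsen the fit in the data space. This raises three questions. What do the weights converge to? How accurate is the unbinned solution? Must stability be paid for with fit? We answer all three for distributions with regular densities on a box.

### 1.1. Comparison to related work

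The convergence results in [2] concern the data space. Those in [3] concern the binned solution and give no rate.

Related weights appear in covariate shift and causal inference. Kernel mean matching is analyzed in [18] with a bound imposed on the weights. The root-$n$ theorem for energy balancing in [10] assumes that they are $O(n^{1/3})$. Efficient estimators are obtained with a variance penalty in [8], and tuning-free root-$n$ estimators based on a different construction are given in [9].

The QP is also a quadrature problem for mixed smoothness one. On the torus, Neumayer, Schäfer, and Ullrich [13] obtain the error $O(n^{-1}(\log n)^d)$ with positive weights on independent uniform nodes. For our nonperiodic problem we find the order $n^{-1}(\log n)^{d-1}$ and the exact constant.

Our proofs adapt the cavity method for convex spin systems [15, 17], McLeish's martingale argument [12], square-function inequalities [6, 14], and the decoupling of sparse sums in [1]. Cavity calculations usually rely on many independent coordinates. Here $d$ is fixed, and their role is played by the $(\log n)^{d-1}$ shapes that a box of given volume can have.

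### 1.2. Contributions

- Theorem 4.3 identifies the limit law of the weights, with convergence of second moments, and the exact size of the misfit.
- Corollary 4.4 gives the sharp trade-off between misfit and variance over all nonnegative weights. In particular, no method has both a misfit of optimal order and the variance of the exact density ratio.
- Theorem 4.5 shows that the unbinned solution is consistent and asymptotically normal. The parameter space is arbitrary, and the QP needs no penalty or bound on the weights.

### 1.3. Organization

Section 2 recalls DCI, and Section 3 introduces the weights and their limit law. Section 4 states the results, which are proved in the appendices. Section 5 evaluates the constants, and Section 6 concludes.

## 2. Data-Consistent Inversion (DCI)

### 2.1. Terminology and notation

Let $P_{\rm init}$ be a probability measure on a measurable space $\Lambda$, and let $Q:\Lambda\to\mathcal D=[0,1]^d$ be measurable. The predicted measure $P_{\rm init}\circ Q^{-1}$ has density $p$, and the observed measure has density $\rho$. With $r=\rho/p$, the DCI solution is
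$$dP_{\rm update}=r(Q(\lambda))\,dP_{\rm init}.$$

We are given iid samples $\lambda_1,\dots,\lambda_n$ from $P_{\rm init}$, with outputs $x_i=Q(\lambda_i)$. We also have independent observations $y_1,\dots,y_m$ from $\rho$, with empirical measure $\hat\rho$. We allow $m=\infty$, which means $\hat\rho=\rho$.

### 2.2. Standing assumption

**Assumption 2.1.** The dimension $d\ge2$ is fixed. The densities $p$ and $\rho$ are continuous almost everywhere, bounded, and bounded away from zero on $\mathcal D$. As $n\to\infty$, $n/m\to\theta\in[0,\infty)$.

## 3. Empirical Distributions and Optimal Weights

### 3.1. The quadratic program

For $w\in\mathbb R^n$ and a signed measure $\mu$, put
$$\nu_w=\frac1n\sum_iw_i\delta_{x_i},\qquad \|w\|_n^2=\frac1n\sum_iw_i^2,\qquad F_\mu(x)=\mu([0,x]).$$
The normalized misfit is
$$D(w)=\frac nL\,\|F_{\nu_w}-F_{\hat\rho}\|_{L^2(\mathcal D)},\qquad L=\frac{(\log n)^{d-1}}{\pi^d(d-1)!}.$$
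Call $w$ *feasible* if $w_i\ge0$ and $\sum w_i=n$. For $\gamma\ge0$, let $w^\gamma$ be the almost surely unique feasible minimizer of
$$D(w)^2+\gamma\|w\|_n^2.\tag{3.1}$$
The associated approximation of $P_{\rm update}$ is $P_w=n^{-1}\sum w_i\delta_{\lambda_i}$. The case $\gamma=0$ is the naïve approach of [3].

### 3.2. The limit law

Let $Z$ be standard normal, and set $M_0(\alpha)=\mathbb P(Z+\alpha>0)$ and $M_k(\alpha)=\mathbb E(Z+\alpha)_+^k$. Then $M_1'=M_0$ and $M_2=M_0+\alpha M_1$.

**Lemma 3.1.** *For $\theta,\gamma\ge0$ the equation*
$$\alpha M_1+\theta M_1^2=M_0R,\qquad R=(1+16\gamma M_0/\pi^2)^{1/2},\tag{3.2}$$
*has exactly one root $\alpha$. It is continuous in $(\theta,\gamma)$ and tends to infinity with $\gamma$.*

*Proof.* The equation is equivalent to
$$\theta=\frac{M_0-\alpha M_1}{M_1^2}+\frac{16\gamma}{\pi^2}\,\frac{(M_0/M_1)^2}{1+R}.$$
The first term has derivative $-2M_0^2/M_1^3$ and decreases from $\infty$ to $-1$. The second is nonincreasing in $\alpha$, because $M_1$ is log-concave, and tends to zero as $\alpha\to\infty$. For fixed $\alpha$ it tends to infinity with $\gamma$. ∎

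At this root, define
$$W=\frac{(Z+\alpha)_+}{M_1},\qquad \kappa=\mathbb EW^2,\qquad \mathcal E=\frac{\pi^2(1+R)}{16M_0}(\kappa+\theta).\tag{3.3}$$
Then $\mathbb EW=1$, $\mathcal E\ge\pi\sqrt\gamma/4$, and $\kappa\to1$ as $\gamma\to\infty$. We write $W_x,\kappa_x,\mathcal E_x$ for these objects at the local parameters $(\theta/r(x),\gamma p(x))$.

### 3.3. Norms and optimality conditions

Write $\partial_S=\prod_{j\in S}\partial_j$ and $\partial=\partial_1\cdots\partial_d$, and define
$$\mathfrak a(\varphi,\psi)=\frac{L^2}{n^2}\int\partial\varphi\,\partial\psi,\qquad|\varphi|_{\mathfrak a}^2=\mathfrak a(\varphi,\varphi),\qquad|\varphi|_{\rm mix}^2=\frac{L^2}{n^2}\sum_S\|\partial_S\varphi\|_2^2 .$$
Let $\mathcal H$ consist of the functions $c+\int_{[x,1]}g$ with $c\in\mathbb R$ and $g\in L^2(\mathcal D)$. On $\mathcal H$,
$$|\varphi|_{\rm mix}\le C|\varphi|_{\mathfrak a}+C(L/n)\|\varphi\|_1.\tag{3.4}$$
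For a linear functional $\mu$ and $k=1,2$, set
$$\|\mu\|_{(k)}=\sup\{\mu(\varphi):\varphi\in\mathcal H,\ \|\varphi\|_k+|\varphi|_{\mathfrak a}\le1\}.$$
On the torus $\mathbb T^d$, let $\|\cdot\|_\flat$ be the norm dual to $\|\varphi\|_1+|\varphi|_{\rm mix}$.

For $w=w^\gamma$, put $h(x)=c-(n/L)^2\int_{[x,1]}F_{\nu_w-\hat\rho}$. Fubini's theorem and the optimality conditions for (3.1) give, for a suitable constant $c$,
$$\hat\rho-\nu_w=\mathfrak a(h,\cdot)\ \text{ on }\mathcal H,\qquad|h|_{\mathfrak a}=D(w),\qquad k_i:=h(x_i)-\gamma w_i\le0,\qquad w_ik_i=0.\tag{3.5}$$

We also need cutoffs for boxes $B=\prod B_j\subset\mathcal D$. Let $\Delta_B(x)=\prod_j{\rm dist}(x_j,\mathbb R\setminus B_j)$. Fix a smooth nondecreasing $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put $\varphi_B=\chi(n^{2/3}\Delta_B)\in\mathcal H$. This function equals $1_B$ outside $E_B=\{x\in\bar B:\Delta_B\le2n^{-2/3}\}$, and $|\partial\varphi_B|\le Cn^{2/3}1_{E_B}$. Hence
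$$|E_B|\le CLn^{-2/3},\qquad|\varphi_B|_{\mathfrak a}\le CL^{3/2}n^{-2/3}.\tag{3.6}$$

## 4. Theoretical results

### 4.1. Approximate optimizers and stability

The first result solves the optimality conditions approximately when both distributions are uniform and periodic.

**Proposition 4.1.** *Let $x_1,\dots,x_n,y_1,\dots,y_m$ be independent and uniform on $\mathbb T^d$, with $n/m\to\theta$, and fix $\gamma\ge0$. For each small $\delta>0$ there are sample-dependent weights $u_i\in[0,\delta^{-1/4}]$ and a trigonometric polynomial $\bar h$ with translation-invariant law. As $n\to\infty$ and then $\delta\to0$, they satisfy the following.*

*(a) $\mathbb E\|\hat\rho-\nu_u-\mathfrak a(\bar h,\cdot)\|_\flat\to0$.*

*(b) $\mathbb E\|\bar h\|_2^2$ and $\mathbb E|\bar h|_{\mathfrak a}^2$ stay bounded, and $(L/n)^2\mathbb E\|\partial_S\bar h\|_2^2\to0$ for $|S|<d$.*

*(c) With $\bar k_i=\bar h(x_i)-\gamma u_i$, we have $n^{-1}\sum_i\mathbb E[(\bar k_i)_+^2+|u_i\bar k_i|]\to0$.*

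*(d) For continuous $\psi$, and continuous $G$ of at most quadratic growth, in probability,*
$$\frac1n\sum_iG(x_i,u_i)\to\int\mathbb EG(x,W)\,dx,\qquad(\hat\rho-\nu_u)(\psi\bar h)\to\mathcal E\int\psi .$$

*Proof.* See Appendix A.

Without a penalty, it is not clear that the objective controls individual weights. The second result shows that it does when the weights are nonnegative.

**Proposition 4.2.** *For all $C_0,\eta>0$ there is $C_1$ such that the following holds with probability tending to one. For all nonnegative $w,w'$ with $\|\nu_w\|_{(1)},\|\nu_{w'}\|_{(1)}\le C_0$,*
$$\|w-w'\|_n\le\eta+C_1\|\nu_w-\nu_{w'}\|_{(2)}.$$

*Proof.* See Appendix B.

### 4.2. Convergence of the weights

**Theorem 4.3.** *Under Assumption 2.1, fix $\gamma\ge0$ and let $w=w^\gamma$. The following limits hold in probability.*

*(i) The measure $n^{-1}\sum_i\delta_{(x_i,w_i)}$ converges in the 2-Wasserstein distance to the law of $(X,r(X)W_X)$, where $X\sim p$ is independent of $Z$.*

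*(ii) $D(w)^2\to\int r^2\mathcal E_x\,dx$ and $\|w\|_n^2\to\int r^2\kappa_x\,p\,dx$.*

*(iii) If feasible weights $w'$ come within $o_P(1)$ of the minimum in (3.1), then $\|w'-w\|_n\to0$.*

*Proof.* See Appendix C.

The next statement covers any feasible weights, whether they come from binning, density estimation, or knowledge of $r$ itself.

**Corollary 4.4.** *For any sequence of sample-dependent feasible weights $w'$ and every $\gamma\ge0$,*
$$D(w')^2+\gamma\|w'\|_n^2\ \ge\ \int r^2(\mathcal E_x+\gamma p\,\kappa_x)\,dx-o_P(1),$$
*and $w^\gamma$ attains the bound. If $\|w'\|_n^2\to\int r^2p\,dx$ in probability, as it does for the exact ratios, then $D(w')\to\infty$ in probability.*

*Proof.* The bound follows from Theorem 4.3(ii) and the definition of $w^\gamma$. Since $\kappa_x\ge1$, the additional hypothesis gives $D(w')^2\ge\int r^2\mathcal E_x\,dx-o_P(1)$. This integral tends to infinity with $\gamma$. ∎

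### 4.3. Convergence of the solution to the inverse problem

For bounded measurable $f:\Lambda\to\mathbb R$, let $g(x)$ and $\sigma^2(x)$ be its conditional mean and variance under $P_{\rm init}$ given $Q=x$. Say that $g$ has *bounded variation* if $g(x)=\omega([x,1])$ almost everywhere for a finite signed measure $\omega$ on $\mathcal D$. This includes $C^d$ functions and indicators of boxes.

**Theorem 4.5.** *Under Assumption 2.1, fix $\gamma\ge0$ and let $w=w^\gamma$.*

*(i) $P_wf\to P_{\rm update}f$ in probability for every bounded measurable $f$.*

*(ii) If $g$ has bounded variation, then*
$$\sqrt n\,(P_wf-P_{\rm update}f)\ \Rightarrow\ \mathcal N\Big(0,\ \int\kappa_x\,r^2\sigma^2p\,dx+\theta\,{\rm Var}_\rho(g)\Big).$$

*Proof.* See Appendix D.

## 5. Values of the constants

The following values come from (3.2) and (3.3).

| $\theta$ | $\gamma$ | $\alpha$ | $\mathbb P(W=0)$ | $\kappa$ | $\sqrt{\mathcal E}$ |
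|---|---|---|---|---|---|
| 0 | 0 | 0.840 | 0.200 | 1.76 | 1.65 |
| 1 | 0 | 0.404 | 0.343 | 2.28 | 2.48 |
| 0 | 10 | 1.998 | 0.023 | 1.24 | 2.00 |

The first row describes the naïve approach with $m\gg n$, whatever the densities. Its root $0.83992\ldots$ solves the same equation as Shepp's optimal stopping constant [16]. The second row shows that limited observations make the QP discard more simulations. The third shows that, for uniform densities, a misfit larger by $21\%$ removes about two thirds of the excess variance.

The restriction $d\ge2$ is necessary. For $d=1$, $p=\rho=1$, $m=\infty$, and $\gamma=0$, the interior weights are $n(x_{(i+1)}-x_{(i-1)})/2$. Their limit is the average of two independent exponential variables.

## 6. Conclusions

The scatter of the unbinned weights persists as $n\to\infty$, but it does not affect the limit of the solution. Under the hypothesis of Theorem 4.5(ii), it costs only an explicit variance factor. A penalty lowers this factor toward one, at the smallest possible cost in fit.

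The results are asymptotic, and the parameter that drives the Gaussian approximation is $1/\log n$. Quantitative bounds would therefore be useful. Vanishing densities, irregular supports, and singular measures are not covered.

## References

1. R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, *Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles*, J. Amer. Math. Soc. 23 (2010).
2. S. Amaral, D. Allaire, K. Willcox, *Optimal $L_2$-norm empirical importance weights for the change of probability measure*, Stat. Comput. 27 (2017).
3. K. Bergstrom, T. Butler, T. Wildey, *A distributions-based approach to data-consistent inversion*, arXiv:2404.11886.
4. S. Boucheron, O. Bousquet, G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM Probab. Stat. 9 (2005).
5. T. Butler, J. Jakeman, T. Wildey, *Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems*, SIAM J. Sci. Comput. 40 (2018).
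6. S.-Y. A. Chang, J. M. Wilson, T. Wolff, *Some weighted norm inequalities concerning the Schrödinger operators*, Comment. Math. Helv. 60 (1985).
7. D. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3 (1975).
8. D. Hirshberg, A. Maleki, J. Zubizarreta, *Minimax linear estimation of the retargeted mean*, arXiv:1901.10296.
9. H. Holzmann, A. Meister, *Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations*, arXiv:2407.08494.
10. J. Huling, S. Mak, *Energy balancing of covariate distributions*, arXiv:2004.13962.
11. M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.
12. D. McLeish, *Dependent central limit theorems and invariance principles*, Ann. Probab. 2 (1974).
13. S. Neumayer, M. Schäfer, T. Ullrich, *Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature*, arXiv:2610.32699.
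14. J. Pipher, *Bounded double square functions*, Ann. Inst. Fourier 36 (1986).
15. M. Shcherbina, B. Tirozzi, *Rigorous solution of the Gardner problem*, Comm. Math. Phys. 234 (2003).
16. L. Shepp, *Explicit solutions to some problems of optimal stopping*, Ann. Math. Statist. 40 (1969).
17. M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I, Springer, 2011.
18. Y. Yu, C. Szepesvári, *Analysis of kernel mean matching under covariate shift*, arXiv:1206.4650.

## Appendix A. Proof of Proposition 4.1

For $\xi\in\mathbb Z^d$ put $t_\xi=(L/n)\prod_j(1+4\pi^2\xi_j^2)^{1/2}$, so that $|\varphi|^2_{\rm mix}=\sum t_\xi^2|\varphi_\xi|^2$. Let $\Pi_t$ be the Fourier projection onto $\{t_\xi\le t\}$. The usual count of lattice points in a hyperbolic cross gives
$$n^{-1}\#\{t_\xi\le t\}\to t,\qquad\#\{t_\xi\le t\}\le Cnt(1+\log_+t)^{d-1}.\tag{A.1}$$

### A.1. Two concentration lemmas

Let $\mathcal K\subset\mathbb Z^d$ be finite and symmetric, and let $\delta\le1\le\beta$. Suppose $A_\xi=A_{-\xi}\ge\delta$ and $\sum_{\mathcal K}A_\xi^{-1}\le Vn$, and put $\|h\|_A^2=\sum A_\xi|h_\xi|^2$.

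Let $(z_i,\ell_i)$ be finitely many independent pairs. Each $z_i\in\mathbb T^d$ has density at most $C$. Each $\ell_i$ is a convex $\beta_i$-Lipschitz function on $\mathbb R$, where the numbers $\beta_i\le\beta$ satisfy $\sum\beta_i^2\le Cn\beta^2$. On real trigonometric polynomials with spectrum in $\mathcal K$, consider the Gibbs density proportional to
$$\exp\Big(-\beta\Big[\frac n2\|h\|_A^2+\sum_i\ell_i(h(z_i))\Big]\Big).\tag{A.2}$$
Brackets $\langle\cdot\rangle$ average over $k$ independent samples from it, called replicas. The average with term $i$ deleted is $\langle\cdot\rangle_i$, and $\mathbb E$ averages over all randomness.

**Lemma A.1.** *Let $F$ be a function of the replicas that is 1-Lipschitz for $\|\cdot\|_A$, and set $\Gamma=C_k\beta\delta^{-1/2}e^{k\beta^3V}$.*

*(i) We have $\langle F\rangle=\langle Ff_i\rangle_i$ for a density $f_i$ with $\langle f_i^2\rangle_i\le e^{2k\beta^3V}$. Also $|\langle F\rangle-\langle F\rangle_i|\le\Gamma/\sqrt n$.*

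*(ii) $\|F-\mathbb EF\|_{L^q}\le C_q\Gamma/\sqrt n$ for every finite $q$.*

*Proof.* These measures are $\beta n$-strongly log-concave. They therefore satisfy [11]
$${\rm Var}\,G\le\frac{\langle|\nabla G|^2\rangle}{\beta n},\qquad\langle e^{G-\langle G\rangle}\rangle\le\exp\frac{{\rm Lip}(G)^2}{2\beta n}.$$
The function $\log f_i$ has Lipschitz constant at most $\beta^2\sqrt{kVn}$, which bounds $\langle f_i^2\rangle_i$. Cauchy–Schwarz applied to $\langle F\rangle-\langle F\rangle_i={\rm Cov}_i(F,f_i)$ completes (i).

Let $\mathbb E_i$ integrate over pair $i$ only. For $a=a(z_i,\ell_i)$ with $\mathbb E_ia^2=1$, put $G=\mathbb E_i[af_i]$. Since $\mathbb E_i\varphi(z_i)^2\le C\|\varphi\|_A^2/\delta$,
$$|\nabla G|^2\le Ck\beta^2\beta_i^2\delta^{-1}\,\mathbb E_i[a^2f_i^2].$$
Use ${\rm Cov}_i(F,G)^2\le{\rm Var}_iF\,{\rm Var}_iG$ and take the supremum over $a$. This gives
$$\mathbb E_i(\langle F\rangle-\langle F\rangle_i)^2\le Ck\beta_i^2e^{2k\beta^3V}/(\delta n^2).$$
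Thus the Doob martingale of $\langle F\rangle$ has increments at most $2\Gamma/\sqrt n$ and predictable variance at most $\Gamma^2/n$. Freedman's inequality [7] controls $\langle F\rangle-\mathbb EF$, and log-concavity controls $F-\langle F\rangle$. ∎

Write $\mathsf S_s(u)={\rm sign}(u)(|u|-s)_+$.

**Lemma A.2.** *Let $\zeta$ be a symmetric random element of $L^2(\mathbb T^d)$. Suppose $\|F(\zeta)-\mathbb EF(\zeta)\|_{L^8}\le\Gamma/\sqrt n$ for every 1-Lipschitz $F$. Then $\mathbb E\|\Pi_t\zeta\|_\flat\le C\Gamma t^{1/4}$ for $t\le1$.*

*Proof.* By scaling, take $\Gamma=1$. Put $t_j=2^{-j}t$, $s_j=t_j^{1/4}$, $\zeta_0=\zeta$, and $\zeta_{j+1}=\mathsf S_{s_j}(\Pi_{t_j}\zeta_j)$. For fixed $x$, the value $\Pi_{t_j}\zeta_j(x)$ is an odd function of $\zeta$, with Lipschitz constant $C\sqrt{nt_j}$ by (A.1). Its eighth moment is therefore at most $Ct_j^4$, and
$$\mathbb E\|\zeta_{j+1}\|_2^2\le Ct_j^4s_j^{-6}=Ct_j^{5/2}.$$
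Now $\Pi_{t_j}\zeta_j-\Pi_{t_{j+1}}\zeta_{j+1}$ is the sum of a function bounded by $s_j$ and $(I-\Pi_{t_{j+1}})\zeta_{j+1}$. Its $\flat$-norm is at most $s_j+\|\zeta_{j+1}\|_2/t_{j+1}$, whose mean is at most $Ct_j^{1/4}$. Sum over $j$, noting that $\Pi_{t_j}=0$ eventually. ∎

### A.2. The construction and a central limit theorem

Take $\beta=\delta^{-1/4}$, $\mathcal K=\{t_\xi\le n^2\}$, and $A_\xi=t_\xi^2+\delta$. At each $y_j$ use the loss $-(n/m)u$. At each $x_i$ use a loss $\ell$ with $\ell'(u)=\min(\beta,u_+/\gamma)$, interpreted as $\beta1_{u>0}$ if $\gamma=0$. By (A.1), Lemma A.1 applies with $V=2\delta^{-1/2}$, so
$$\Gamma\le\exp(C\delta^{-5/4}).\tag{A.3}$$
Define $\bar h=\langle h\rangle$ and $u_i=\langle\ell'(h(x_i))\rangle$. The law of the replicas is translation invariant. Integration by parts in (A.2) gives
$$(\hat\rho-\nu_u)_\xi=A_\xi\bar h_\xi\qquad(\xi\in\mathcal K).\tag{A.4}$$

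Until Section A.4, $\delta$ is fixed and constants may depend on it. Put $\omega_\xi=1/(nA_\xi)$. The lattice count in the remaining $d-1$ coordinates gives, for each coordinate $j$,
$$\sum_{\xi:\ \xi_j=l}\omega_\xi\le\frac C{(1+|l|)\log n}.\tag{A.5}$$
This estimate requires $d\ge2$. Below, a multiplier is a Fourier multiplier that preserves real functions, vanishes at $\xi=0$, and is bounded uniformly in $n$.

**Lemma A.3.** *For replicas $h^1,\dots,h^k$ and multipliers $T^1,\dots,T^k$, let $U=\sum_aT^ah^a$. Then $\mathbb Ee^{iU(0)}-e^{-\mathbb EU(0)^2/2}\to0$. The same holds after two terms are deleted from (A.2).*

*Proof.* Fix a large $B$. By (A.5), the positive values of $|\xi_1|$ split into at most $CB$ consecutive blocks $[a_b,a_{b+1})$, each of $\omega$-mass at most $1/B$. Discard $\xi_1=0$ and the ranges $[a_b,a_b\log n)$. Their total mass tends to zero, so by Lemma A.1 this changes $U(0)$ by $o(1)$ in $L^2$.

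Let $U_b$ be the remaining part of block $b$. Put $X_b=\sum_{c\le b}U_c$ and $s_b=\sum_{c\le b}U_c^2$, and let $X,s$ be the full sums. By stationarity the $U_b(0)$ are centered and orthogonal. Lemma A.1 gives
$$\|U_b(0)\|_{L^q}\le C_qB^{-1/2},\qquad\|\sqrt{s(0)}-\mathbb E\sqrt{s(0)}\|_{L^q}\le C_qB^{-1/2}.$$
The second bound uses the disjoint spectra of the blocks.

Let $G(X,s)=\chi_0(s)e^{iX+s/2}$, where $\chi_0$ is smooth, compactly supported, and equal to one on $[0,1+\sup_n\mathbb EU(0)^2]$. Taylor's formula gives
$$G(X_b,s_b)-G(X_{b-1},s_{b-1})=G_XU_b+(\tfrac12G_{XX}+G_s)U_b^2+O(|U_b|^3+U_b^4),$$
with the derivatives evaluated at $(X_{b-1},s_{b-1})$.

By stationarity, we may average the first term over $\mathbb T^d$. Integration by parts in the first coordinate bounds its mean by
$$C_B\,\mathbb E\Big[\|\partial_1^{-1}U_b\|_2\sum_{c<b}\|\partial_1U_c\|_2\Big]\le C_B/\log n .$$
The second term vanishes unless $\chi_0'(s_{b-1})\ne0$. By concentration of $s$, its sum over $b$ has mean tending to zero as $B\to\infty$. The remainders sum to $O(B^{-1/2})$ in mean.

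Hence $\mathbb EG(X,s)\to1$ as $n\to\infty$ and then $B\to\infty$. Concentration of $s$ completes the proof. ∎

### A.3. The cavity equations

For a real even multiplier $T$, define
$$c(T)=\sum_\xi T_\xi\,\mathbb E|\bar h_\xi|^2,\qquad v(T)=\beta\sum_\xi T_\xi\,\mathbb E\langle|h_\xi-\bar h_\xi|^2\rangle .$$
Write $c,v$ for their values when $T_\xi=1_{\xi\ne0}$, and let $\mu=\mathbb E\bar h_0$. These numbers are bounded by Lemma A.1 and (A.4). Pass to a subsequence along which they converge, as do $c(T)$ and $v(T)$ for the finitely many $T$ used below. Deleting two terms does not change the limits: apply Lemma A.1 to $h_0$ and to the norms $\|Th^a\pm h^b\|_2$, and polarize.

Delete the terms at two sample points $z,z'$. The remaining measure is independent of these points. By Lemma A.3, any finite array $(h^a(z),Th^a(z))_a$ converges in law to
$$(Y,Y')+\beta^{-1/2}(G_a,G_a').$$
These pairs are independent and Gaussian, with $\mathbb EY=\mu$, all other means zero, and
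$${\rm Var}\,Y=c,\quad{\rm Cov}(Y,Y')=c(T),\quad{\rm Var}\,G_a=v,\quad{\rm Cov}(G_a,G_a')=v(T).$$
The covariances between the arrays at $z$ and $z'$ have mean square at most $C\sum\omega_\xi^2\to0$. Thus, conditionally on $(z,z')$, the two arrays become independent.

Convergence for every number of replicas implies convergence in law of the random Gibbs marginal at $(z,z')$. Its limit is the product of two Gaussian laws with independent random centers. Restoring the deleted terms tilts the two factors separately. Lemma A.1 supplies the uniform integrability needed to pass to the limit in tilted averages.

Integrate by parts in (A.2) along $Th$, first for an independent replica and then for the same one. Subtracting the two identities gives the second line below:
$$c(AT)=\mathbb E\,T\bar h(y_1)-\mathbb E[u_1T\bar h(x_1)],\tag{A.6}$$
$$\frac1n\sum T_\xi=v(AT)+\beta\,\mathbb E\,{\rm Cov}\big(\ell'(h(x_1)),Th(x_1)\big).\tag{A.7}$$
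Here the covariance is under the Gibbs measure. If the limit of $v$ were zero, the right side of (A.7) would tend to zero for $T=(1+t^2)^{-1}$, contrary to (A.1). Thus $v>0$.

At a simulation point, the tilted law of $H=h(x_1)$ given $Y=y$ has density proportional to
$$\exp\big(-\beta[(H-y)^2/(2v)+\ell(H)]\big).$$
Let $\Omega(y)$ be the mean of $\ell'(H)$ under this law. The mean of $H$ is $y-v\Omega(y)$, and
$$\Omega'=(\beta/v)\,{\rm Cov}(\ell'(H),H)\in[0,1/v].$$
Gaussian regression now gives
$$(u_1,\bar h(x_1),T\bar h(x_1))\Rightarrow\big(\Omega(Y),\,Y-v\Omega(Y),\,Y'-v(T)\Omega(Y)\big).\tag{A.8}$$
At an observation point the tilt is exponential, so $(\bar h(y_1),T\bar h(y_1))\Rightarrow(Y+\theta v,\,Y'+\theta v(T))$.

Put $\tau=\mathbb E\Omega'(Y)$, $K=\mathbb E\Omega(Y)^2$, and $s=\delta+\tau$. For continuous $T=T(t_\xi)=O((1+t_\xi^2)^{-1})$, equations (A.6) and (A.7) become
$$c((t^2+s)T)=(K+\theta)v(T),\qquad v((t^2+s)T)=\int_0^\infty T(t)\,dt .$$
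Take $T=(t^2+s)^{-1}$ and $T=(t^2+s)^{-2}$. Together with (A.4) at $\xi=0$, this yields
$$\mathbb E\Omega(Y)=1-\delta\mu,\qquad v=\frac\pi{2\sqrt s},\qquad c=\frac{(K+\theta)v}{2s}.\tag{A.9}$$

### A.4. Removal of the regularization

We show that all solutions of (A.9) have the same limit as $\delta\to0$. Since $\tau\le1/v$, we have $v\ge1$. Also $\delta v\le\pi\sqrt\delta/2$. Write $Y=(v+\gamma)(a+bZ)$.

The mean and mode of $H$ differ by at most $\sqrt{v/\beta}$, by strong log-concavity. Therefore
$$|\Omega(Y)-\min(\beta,(a+bZ)_+)|\le\beta^{-1/2}.\tag{A.10}$$
If $\mathbb E\Omega<1/2$, the first equation of (A.9) would force $a\to\infty$, contradicting (A.10). Hence $\mathbb E\Omega\ge1/2$ for small $\delta$. The last equation then bounds $b$ away from zero. It can be rewritten as
$$K+\theta=2(1+\gamma/v)\big(b\,\mathbb E[Z\Omega]+\delta(v+\gamma)b^2\big).\tag{A.11}$$

Since $H\ell'(H)\ge\gamma\ell'(H)^2$ and ${\rm Cov}(\ell'(H),H)\le1/\beta$, we have $y\Omega(y)\ge(v+\gamma)\Omega(y)^2-1/\beta$. Thus
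$$b\,\mathbb E[Z\Omega]\ge K-a\,\mathbb E\Omega-1/\beta,$$
and (A.11) gives $a\ge-\theta-2$. It follows that $\mathbb E\Omega\le2$, so (A.10) bounds $a$ and $b$ above.

At any limit point, put $\alpha=a/b$. Then $\Omega\to(a+bZ)_+$ in $L^2$ and $(v+\gamma)s\to M_0(\alpha)>0$. In particular $v$ stays bounded. The limiting equations are
$$bM_1=1,\qquad4v^2M_0=\pi^2(v+\gamma),\qquad b^2M_2+\theta=2b^2M_0(1+\gamma/v).$$
The second gives $v=\pi^2(1+R)/(8M_0)$ and $1+\gamma/v=(1+R)/2$. The third then becomes (3.2). Consequently $\Omega(Y)\to W$ and $(K+\theta)v/2\to\mathcal E$, while $\mu,c,v$ stay bounded.

*Parts (c) and (d).* By (A.8), $\bar k_1$ tends to $(v+\gamma)\min(a+bZ,0)$, which proves (c). The two-point limit in Section A.3 shows that the averages in (d) have vanishing variance. Their means follow from (A.8) and (A.9), because
$$\mu+\theta v-\mathbb E[\Omega(Y)(Y-v\Omega(Y))]=\delta\mu^2+(K+\theta)v-c\tau\to\mathcal E.$$

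*Part (b).* We have $\mathbb E\|\bar h\|_2^2\to\mu^2+c$. Equation (A.6) with $T_\xi=1_{\xi\ne0}$ bounds the limit of $\mathbb E|\bar h|_{\mathfrak a}^2$ by $(K+\theta)v$. More generally, (A.6) and Lemma A.1 give $c(AT)\le C_\delta(\sum T_\xi^2\omega_\xi)^{1/2}$. Taking $T_\xi=(1+\xi_j^2)^{-1}$ with $j\notin S$, and using (A.5), proves the assertion about $\partial_S\bar h$.

*Part (a).* Frequencies outside $\mathcal K$ contribute at most $(1+\beta)(\sum_{t_\xi>n^2}t_\xi^{-2})^{1/2}\to0$. By (A.4) and (b), it remains to show that $\mathbb E\|\delta\bar h\|_\flat\to0$.

Let $h'$ be a copy of $h$ built from independent data, and put $\zeta=\mathsf S_{\delta^{1/4}}(\delta(h-h'))$. Jensen's inequality and Lemma A.2 give, for $t\le1$,
$$\mathbb E\|\delta\bar h\|_\flat\le\delta|\mu|+\delta^{1/4}+C\Gamma t^{1/4}+t^{-1}\mathbb E\|\zeta\|_2 .$$
By Lemma A.3, $(h-h')(0)$ is asymptotically Gaussian, with variance bounded uniformly in $\delta$. Hence $\limsup_n\mathbb E\|\zeta\|_2\le\exp(-c_0\delta^{-3/2})$ for some $c_0>0$. Choose $t=\exp(-c_0\delta^{-3/2}/2)$ and use (A.3). ∎

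## Appendix B. Proof of Proposition 4.2

Fix a small $\varepsilon>0$. Constants may depend on $d$, $\sup p$, and $C_0$, but not on $\varepsilon$.

**Step 1: localized features.** Choose $J$ with $2^{-J}\in(\varepsilon L/(2n),\varepsilon L/n]$. Let $\mathcal R$ consist of the dyadic boxes of volume $2^{-J}$ with all sides at most $2^{-J/(2d)}$. The number of their shapes is comparable to $L$.

For a dyadic interval $I$, let $\psi_I$ be the hat function of height one on its left half, minus the hat function on its right half. Let $\psi_R$ be the tensor product. Define
$$\Psi(x)=L^{-1/2}(\psi_R(x))_{R\in\mathcal R},\qquad\|u\|_\Psi=n^{-1/2}\Big|\sum_iu_i\Psi(x_i)\Big|.$$
For $f=\mathbf y\cdot\Psi$, put $Sf=(L^{-1}\sum_R\mathbf y_R^21_R)^{1/2}$.

The dyadic martingale differences of $\psi_I$ vanish at scales coarser than $I$. At $l$ scales finer, they are at most $C2^{-l}1_I$. By Young's inequality, the full tensor Haar square function of $f$ is therefore at most $C\,Sf$ pointwise. In particular $\|f\|_2\le Cn^{-1/2}|\mathbf y|$. The functions $\partial\psi_R$ are orthogonal, so $|f|_{\mathfrak a}\le C(\varepsilon n)^{-1/2}|\mathbf y|$. By duality,
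$$\|u\|_\Psi\le C\varepsilon^{-1/2}\|\nu_u\|_{(2)}.\tag{B.1}$$

We also have, for $K\ge1$ and $\sigma\ge0$,
$$|\{|f|>K^d\sigma,\ Sf\le\sigma\}|\le Ce^{-cK^2}.\tag{B.2}$$
Indeed, in Hilbert space $\frac12(\cosh|x+y|+\cosh|x-y|)\le e^{|y|^2/2}\cosh|x|$. Thus a Hilbert-valued dyadic martingale exceeds $K\sigma$, while its square function is at most $\sigma$, with probability at most $2e^{-K^2/2}$. Apply this in each of the $d$ coordinates in turn, as in [6, 14].

For any $b_0\in(0,1]$, if $\varepsilon$ is small enough, then with probability tending to one
$$\#\{i:x_i\in R\}\le b_0L\qquad\text{for all }R\in\mathcal R.\tag{B.3}$$
This follows from the binomial bound $(C\varepsilon/b_0)^{b_0L}$ and $L\ge c\log n$. By Cauchy–Schwarz, (B.3) implies $\|u\|_\Psi\le C\sqrt L\|u\|_n$.

Always $|\Psi(x)|^2\le C$. Call $x$ *regular* if $|\Psi(x)|^2\ge c$ and its distance from the boundary is at least $n^{-1/(4d)}$. For suitable $c>0$, the irregular points have measure at most $n^{-c}$.

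To see this, note that for $x\in I$ with $|I|=2^{-j}$, we have $|\psi_I(x)|\ge2^{1-l}$ unless binary digits $j+2,\dots,j+l+1$ of $x$ agree. For large fixed $l$, Hoeffding's inequality for $l$-dependent variables shows that such scales form a small proportion of $j\le J$, outside measure $e^{-cJ}$. Each such scale excludes at most $CJ^{d-2}$ shapes, so at least half the shapes remain.

**Step 2: sums over small sets.** Define
$$B(a)=\max\{\|u\|_\Psi:|u_i|\le1,\ |{\rm supp}\,u|\le an\},\qquad f_u(x)=\sum_ju_j\Psi(x_j)\cdot\Psi(x).$$
Fix a small $\iota>0$. Let $a\in[1/n,1]$ and $b>0$, and let $\mathcal U$ be a deterministic family with $\log|\mathcal U|\le Cna\log(e/a)$. Put $K=K_0a^{-\iota}$, with $K_0$ sufficiently large in terms of $\iota$. With probability at least $1-e^{-n^\iota}$,
$$\frac1n\sum_{i\in E}|f_u(x_i)|\le\|u\|_\Psi\big[K^{d+1/2}\sqrt{ab}+B(2a/K)\big].\tag{B.4}$$
This holds simultaneously for all $u\in\mathcal U$ and all index sets $E$ that are disjoint from ${\rm supp}\,u$, have $|E|\le an$, and have at most $bL$ points in each box of $\mathcal R$.

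To prove it, set $\sigma=(bK/a)^{1/2}\|u\|_\Psi$. Since $\sum_E(Sf_u(x_i))^2\le bn\|u\|_\Psi^2$, at most $an/K$ points of $E$ have $Sf_u>\sigma$.

Points outside ${\rm supp}\,u$ are independent of $f_u$. By (B.2), the probability that more than $an/K$ of them have both $|f_u|>K^d\sigma$ and $Sf_u\le\sigma$ is at most
$$(CKe^{-cK^2}/a)^{an/K}\le e^{-c'Kan}.$$
This allows a union bound over $\mathcal U$. The at most $2an/K$ exceptional points give the second term of (B.4), and the others give the first. We use (B.4) for only polylogarithmically many choices of parameters.

Put ${\rm Off}(u)=n^{-1}\sum_{i\ne j}u_iu_j\Psi(x_i)\cdot\Psi(x_j)$. Averaging over all subsets $E$ of the indices,
$${\rm Off}(u)=4\operatorname*{avg}_E\ \frac1n\sum_{i\in E}u_if_{u1_{E^c}}(x_i).\tag{B.5}$$
The maximum in $B(a)$ is attained at a vector with entries in $\{0,\pm1\}$. Apply (B.4) to these vectors with $b=1$. For dyadic $a$ we obtain
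$$B(a)\le CK^{d+1/2}\sqrt a+4B(2a/K).$$
Divide by $a^{1/2-(d+1/2)\iota}$ and take the supremum over $a$, which is finite because $B(a)=0$ for $a<1/n$. For large $K_0$, the last term is absorbed. Since $\iota$ is arbitrary,
$$B(a)\le C_{\iota'}a^{1/2-\iota'}\qquad\text{for each fixed }\iota'>0.\tag{B.6}$$

**Step 3: positivity prevents clustering.** Put $z=w+w'$ and $z(R)=\sum_{x_i\in R}z_i$. For $1\le T\le L^5$, consider the dyadic boxes with volume in $[TL/n,2TL/n)$ that do not touch a face where a coordinate equals one. Call such a box *$T$-heavy* if $z(R)>C_2TL$. For large $C_2$,
$$\sum_{T\text{-heavy}}z(R)^2\le CnL/T,\qquad\sum_{T\text{-heavy}}z(R)\le Cn/T^2.\tag{B.7}$$

Indeed, let $\phi_I$ be the trapezoid equal to one on $I$ and supported on $3I$. The functions $|I|^{1/2}\phi_I'$ form a Bessel system by Schur's test: at scale difference $l$, each has $O(1)$ nonzero inner products, of size $O(2^{-l/2})$. Their tensor products also form a Bessel system.

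Testing $\nu_z\ge0$ against $\sum z(R)\phi_R\in\mathcal H$, with the sum over heavy boxes, gives
$$\sum z(R)^2\le CTL\sum z(R)+C\sqrt{nL/T}\Big(\sum z(R)^2\Big)^{1/2}.$$
The first term on the right is absorbed, and (B.7) follows.

**Step 4: trimming.** Delete three groups of coordinates from $w-w'$.

- First delete those with $\Delta_{\mathcal D}(x_i)\le n^{-2/3}$. Testing against $1-\varphi_{\mathcal D}$ and using (3.6) bounds their total $z$-mass by $Cn^{1/3}L^{3/2}$.
- Next delete those with $z_i>C_2L^4$. Each lies in an $L^3$-heavy box, so their squares sum to at most $Cn/L^2$.
- Finally delete the irregular points. With probability tending to one there are at most $n^{1-c/2}$ of them.

The deleted vector has $\|\cdot\|_n$-norm $O(1/L)$, and hence $\|\cdot\|_\Psi$-norm $o(1)$.

Divide the remaining vector by $H=\max(1,\|w-w'\|_n)$. Let $E_0$ index its entries of modulus at most one, and let $E_k$ index those with modulus in $(2^{k-1},2^k]$. Then $|E_k|\le na_k$, where $a_k=\min(1,4^{1-k})$, and $\sum4^k|E_k|\le5n$.

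For $k\ge k_0$, remove from $E_k$ the points lying in a $2^{0.6k}$-heavy box. By (B.7), there are at most $Cn2^{-2.2k}$ of them. By (B.6), the removed vector is small in both norms when $k_0$ is large. Call the remaining vector $\hat u$.

A box of $\mathcal R$ containing a regular point can be enlarged in its first coordinate to a box considered in Step 3. Consequently each box of $\mathcal R$ now contains at most $b_kL$ points of $E_k$. Here $b_k=C2^{-0.4k}$ for $k\ge k_0$, and $b_k=b_0$ otherwise.

**Step 5: the off-diagonal terms.** Let $Y$ be the maximum of $\|u\|_\Psi$ over vectors with $|u_i|\le2^k$ on $E_k$ and zero entries elsewhere. Since ${\rm Off}$ is affine in each coordinate, its largest modulus on this set occurs at a vector with entries $\pm2^k$.

Use (B.5) for this vector, and group pairs according to their smaller level $k$. The other member of each pair contributes to a vector with entries in $\{0,\pm2^l:l\ge k\}$, with at most $na_l$ entries of modulus $2^l$. The family of all such vectors has logarithmic cardinality at most $Cna_k\log(e/a_k)$.

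Apply (B.4) with $\iota=1/(20(d+1))$ and $K_k=K_0a_k^{-\iota}$. This gives $|{\rm Off}(u)|\le Y\Theta$, where
$$\Theta=8\sum_k2^k\big[K_k^{d+1/2}\sqrt{a_kb_k}+B(2a_k/K_k)\big].$$
By (B.6) with $\iota'=\iota/4$, the second terms sum to at most $CK_0^{-1/4}$. The first terms sum to at most $CK_0^{d+1/2}2^{-0.1k_0}+C(K_0,k_0)\sqrt{b_0}$. Choosing $K_0$, $k_0$, $b_0$, and $\varepsilon$ in this order makes $\Theta$ arbitrarily small.

The diagonal terms are bounded, so $Y^2\le C+Y\Theta$ and $Y\le C$. By regularity,
$$c\|\hat u\|_n^2\le\|\hat u\|_\Psi^2+C\Theta .$$
Restore the removed coordinates and use (B.1). For $\eta\le1$, the choices above yield
$$\|w-w'\|_n\le C\varepsilon^{-1/2}\|\nu_w-\nu_{w'}\|_{(2)}+\tfrac\eta2\max(1,\|w-w'\|_n).$$
This proves the proposition. ∎

## Appendix C. Proof of Theorem 4.3

For fixed $n$, the minimizer depends continuously on the target distribution function in $L^2$. The case $m=\infty$ therefore follows by letting a finite $m$ grow sufficiently fast. We assume $m$ is finite.

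**Lemma C.1.** *Let $(z_i,g_i)$, $i\le N$, be iid, with $N\ge cn$ and $g_i\in[0,1]$. Suppose $z_i$ has a bounded density on $\mathcal D$. Let $\phi(u)=u$ or $u_+$. For $0<\epsilon\le1$,*
$$\limsup_n\ \mathbb E\sup_{\substack{\varphi\in\mathcal H\\ \|\varphi\|_1\le1,\ |\varphi|_{\mathfrak a}\le\epsilon}}\Big|\frac1N\sum_ig_i\phi(\varphi(z_i))-\mathbb E g_1\phi(\varphi(z_1))\Big|\le C(\epsilon^2\,\mathbb Eg_1^2)^{1/6}.$$

*Proof.* Symmetrization and contraction reduce the problem to the supremum of $\zeta(\varphi)$. Here $\zeta=N^{-1}\sum s_ig_i\delta_{z_i}$, with independent random signs $s_i$. Reflect $\varphi$ evenly and rescale to the torus. By (3.4), $|\varphi|_{\rm mix}\le C\epsilon+o(1)$.

Apply Lemma A.1 with $A_\xi=1$ on $\{t_\xi\le1\}$ and losses $-(n/N)s_ig_iu$. A Gibbs sample is then $\Pi_1\zeta$ plus independent centered Gaussian noise. Lemma A.2 and Jensen's inequality give $\mathbb E\|\Pi_t\zeta\|_\flat\le Ct^{1/4}$.

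By (A.1) and Cauchy–Schwarz, the higher frequencies contribute at most $C(\epsilon+o(1))(\mathbb Eg_1^2/t)^{1/2}$. Choose $t=(\epsilon^2\mathbb Eg_1^2)^{2/3}$. ∎

**Step 1: a priori bounds.** By (3.5), $n^{-1}\sum h(x_i)_+\le\gamma$ and $|h|_{\mathfrak a}^2\le\hat\rho(h)$. Put $H=\|h\|_1+|h|_{\mathfrak a}/\epsilon$. By Lemma C.1, with probability at least $1-C\epsilon^{1/6}-o(1)$,
$$\int h_+p\le\gamma+\epsilon^{1/6}H,\qquad|h|_{\mathfrak a}^2\le\int h\rho+\epsilon^{1/6}H .$$
Assumption 2.1 then gives $\|h\|_1+|h|_{\mathfrak a}^2\le C\gamma+C\epsilon^{1/6}H$. Taking $\epsilon$ small shows that $\|h\|_1+|h|_{\mathfrak a}=O_P(1)$.

It follows from (3.5) and Lemma C.1 that $\|\nu_w\|_{(1)}=O_P(1)$. Proposition 4.2 with $w'=0$ gives $\|w\|_n=O_P(1)$.

**Step 2: an approximate solution.** Given $\eta>0$, partition $\mathcal D$ into congruent cubes $\mathcal C_l$. Let $p_l,\rho_l$ be the infima of $p,\rho$ on $\mathcal C_l$. Choose smooth cutoffs $0\le\chi_l\le1$ with compact support inside $\mathcal C_l$. By continuity almost everywhere, we can arrange that
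$$\|p-p^\sharp\|_1+\|\rho-\rho^\sharp\|_1\le\eta,\qquad p^\sharp=\sum p_l1_{\mathcal C_l},\quad\rho^\sharp=\sum\rho_l\chi_l .$$
Below, *negligible* means tending to zero in probability as $n\to\infty$, then $\delta\to0$, then $\eta\to0$. *Bounded* means tight in the same order of limits.

Retain $x_i\in\mathcal C_l$ with probability $p_l/p(x_i)$, and $y_j\in\mathcal C_l$ with probability $\rho_l/\rho(y_j)$. Conditionally on the index sets, the $n_l$ and $m_l$ retained points are uniform in $\mathcal C_l$ and independent of all other points. Moreover $n_l/n\to p_l|\mathcal C_l|$ and $m_l/m\to\rho_l|\mathcal C_l|$.

Regard each cube as a torus. Apply Proposition 4.1 with parameters $(\theta p_l/\rho_l,\gamma p_l)$ to obtain $u_i$ and $\bar h_l$. Define
$$\tilde w_i=\frac{nm_l}{mn_l}\chi_l(x_i)u_i,\qquad\tilde h=\sum_l\frac{\rho_l}{p_l^2}\chi_l\bar h_l,\qquad\tilde\rho=\frac1m\sum_l\sum_{y_j\in\mathcal C_l\text{ retained}}\chi_l(y_j)\delta_{y_j},$$
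with $\tilde w_i=0$ at unretained points.

We claim that $e=\tilde\rho-\nu_{\tilde w}-\mathfrak a(\tilde h,\cdot)$ has negligible $\|\cdot\|_{(1)}$-norm. Test Proposition 4.1(a) against $\chi_l\varphi$ and multiply by $m_l/m$. After rescaling, the bilinear term is
$$(1+o(1))\,\rho_lp_l^{-2}\,\mathfrak a(\bar h_l,\chi_l\varphi).$$
To move $\chi_l$ to the first argument, expand both expressions by the product rule. Whenever a derivative falls on $\chi_l$ in $\partial(\chi_l\varphi)$, integrate by parts in that coordinate. Every error term then contains some $\partial_S\bar h_l$ with $|S|<d$, paired with mixed derivatives of $\varphi$. These terms are negligible by Proposition 4.1(b) and (3.4), which proves the claim.

Testing against $\tilde h$ and using Proposition 4.1(d) shows that
$$|\tilde h|_{\mathfrak a}^2-\int r^2\mathcal E_x\,dx\quad\text{is negligible.}\tag{C.1}$$
In particular, $|\tilde h|_{\mathfrak a}$, $\|\tilde h\|_2$, and $\|\nu_{\tilde w}\|_{(1)}$ are bounded. Part (d) and Lemma 3.1 also show that $n^{-1}\sum\delta_{(x_i,\tilde w_i)}$ approaches the law in (i), with convergence of second moments.

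Put $\tilde k_i=\tilde h(x_i)-\gamma\tilde w_i$. At a retained point this equals $\rho_lp_l^{-2}\chi_l(x_i)(\bar k_i+o(1))$. Unretained points are conditionally independent of $\tilde h$. By stationarity of $\bar h_l$, they contribute at most $C\eta$ to the limiting mean of $\|\tilde k\|_n^2$. Proposition 4.1(c) therefore shows that $\|\tilde k_+\|_n$ and $n^{-1}\sum|\tilde w_i\tilde k_i|$ are negligible.

Finally, $\hat\rho-\tilde\rho=(\rho-\rho^\sharp)\,dx+\zeta$ with $\|\zeta\|_{(1)}$ negligible. This is Lemma C.1, applied to the fraction of each observation's mass that is omitted from $\tilde\rho$.

**Step 3: comparison.** Let $\varphi=h-\tilde h$. By (3.5),
$$|\varphi|_{\mathfrak a}^2=(\nu_{\tilde w}-\nu_w)(\varphi)+\int(\rho-\rho^\sharp)\varphi+(\zeta+e)(\varphi).$$
The last term is negligible. Since $k_i\le0$ and $w_ik_i=0$, the first term is at most
$$\frac1n\sum_i(\tilde w_i-w_i)(k_i-\tilde k_i)\le\frac1n\sum_i|\tilde w_i\tilde k_i|+\|w\|_n\|\tilde k_+\|_n,$$
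which is negligible.

The middle term is at most $\int(\rho-\rho^\sharp)h_++\|\rho-\rho^\sharp\|_2\|\tilde h\|_2$. Put $g=(\rho-\rho^\sharp)/p$. By Lemma C.1, the integral differs negligibly from
$$\frac1n\sum g(x_i)h(x_i)_+\le\gamma\|w\|_n\Big(\frac1n\sum g(x_i)^2\Big)^{1/2},$$
which is negligible as well.

Hence $|h-\tilde h|_{\mathfrak a}$ is negligible, and (C.1) gives the limit of $D(w)^2$. Furthermore,
$$\|\nu_w-\nu_{\tilde w}\|_{(2)}\le\|\rho-\rho^\sharp\|_2+\|\zeta+e\|_{(1)}+|h-\tilde h|_{\mathfrak a}$$
is negligible. By Proposition 4.2, so is $\|w-\tilde w\|_n$. This proves (i) and (ii).

For (iii), optimality of $w$ on a convex set shows that the objective gap is at least $(n/L)^2\|F_{\nu_{w'}-\nu_w}\|_2^2$. This is at least $\|\nu_{w'}-\nu_w\|_{(1)}^2$, so Proposition 4.2 applies once more. ∎

## Appendix D. Proof of Theorem 4.5

Write
$$P_wf-P_{\rm update}f=\frac1n\sum_iw_i\big(f(\lambda_i)-g(x_i)\big)+(\nu_w-\hat\rho)(g)+(\hat\rho-\rho)(g).\tag{D.1}$$
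Conditionally on all $x_i$ and $y_j$, the summands in the first term are independent and centered.

Theorem 4.3(i) gives uniform integrability of the empirical distribution of $w_i^2$, and hence $\max_iw_i=o_P(\sqrt n)$. Approximating the bounded functions $g$ and $\sigma^2$ by continuous functions, we obtain
$$\nu_w(g)\to\int g\rho,\qquad\frac1n\sum_iw_i^2\sigma^2(x_i)\to\int\kappa_xr^2\sigma^2p\,dx .$$
This proves (i). By the conditional Lindeberg theorem, $\sqrt n$ times the first term of (D.1) is asymptotically normal with the latter variance. It is asymptotically independent of the third term, whose limiting variance after the same scaling is $\theta\,{\rm Var}_\rho(g)$.

It remains to bound the second term. For every box $B$, positivity of $\nu_w$, (3.5), and (3.6) give
$$\nu_w(B)\ge\nu_w(\varphi_B)\ge\hat\rho(B)-\hat\rho(E_B)-CD(w)L^{3/2}n^{-2/3}.$$
The sets $E_B$ are semialgebraic of bounded complexity, so they form a Vapnik–Chervonenkis class. The relative deviation bound for such classes [4, Section 5] gives
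$$\sup_B\big(\hat\rho(E_B)-2\rho(E_B)\big)=O_P(m^{-1}\log m).$$
The complement of $[0,x]$ is a union of at most $2^d-1$ boxes, and both measures have mass one. Therefore
$$\sup_x|F_{\nu_w}(x)-F_{\hat\rho}(x)|=O_P(L^{3/2}n^{-2/3})=o_P(n^{-1/2}).$$
If $g(x)=\omega([x,1])$, Fubini's theorem gives $(\nu_w-\hat\rho)(g)=\int F_{\nu_w-\hat\rho}\,d\omega=o_P(n^{-1/2})$. This proves (ii). ∎
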